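\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Identifiability of forgetting on the interaction grid:\\
recovery from three transfer strengths,\\
and an eighth-power law for its cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of learning are often fitted on a clock that advances by one unit per interaction. In the
dissipative model of Kostanian and Beklaryan, each step of this clock contains one practice pulse
and yields one binary response. We ask how much such responses can reveal about a forgetting rate
when the topics may be chosen freely, while the item parameters and the initial mastery are unknown.

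In principle they can reveal it exactly. If the pulse fills a fraction $w$ of the step, we prove
that the forgetting rate of a concept is identifiable if and only if $0<w<1$ and the topics act on
that concept with at least three distinct strengths.

The cost is extreme. If the rates per step are of order $\eps$, the minimax relative error after
$N$ interactions is of order $\min\{1,(NI)^{-1/2}\}$, with $I=w^2(1-w)^2\eps^8$ for the best
adaptive schedule and $I=w^2(1-w)^2\eps^{10}$ for random interleaving. Idle steps, or one topic known
to give no transfer, raise these values to $1$ and $\eps^2$. At the item discrimination reported for
the Junyi data, no schedule on the grid can reliably separate a rate of $0.04$ from a rate of $0.02$
with fewer than $2.9\times10^{10}$ responses on the concept.
\end{abstract}

\begin{keyword}
dissipative systems \sep structural identifiability \sep minimax estimation \sep
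Chebyshev systems \sep learning dynamics
\end{keyword}

\end{frontmatter}

%% =====================================================================
\section{Introduction}
%% =====================================================================

Forgetting is most easily seen when practice stops. A log indexed by interaction number has no
step at which this happens: whenever one topic is left alone, another is being practised. If
practice transfers between topics, what is observed is always a balance of forgetting and transfer.

Kostanian and Beklaryan \cite{kb} describe this balance by a dissipative differential equation.
They prove that its parameters are identifiable, for two concepts, when mastery is observed
continuously under a designed input. They then fit the model on the \emph{interaction grid}, where
each interaction becomes a rectangular pulse and mastery is seen through a logistic response. There
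the fitted forgetting rates follow topic difficulty, and in a replay with known rates they are only
weakly related to the truth. The authors attribute this to the stationary structure of the model and
the absence of designed excitation, and they note that their theorem does not imply the failure.

We ask what is lost through the clock itself. Suppose that an experimenter keeps the grid but
controls the sequence of topics completely. \emph{How much can the responses then say about a
forgetting rate?} There are two reasons to expect a good answer. Switching between topics keeps the
state away from stationarity, and a pulse narrower than a step leaves a true rest interval inside
every step.

For structural identifiability the expectation is correct. The rests inside the steps determine the
forgetting rate, provided that the concept receives transfer at three distinct strengths.
Statistically it is wrong. The model has a scaling symmetry that exchanges forgetting for transfer
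and item discrimination. The symmetry is exact for instantaneous pulses and for pulses that fill the
step, and between these cases it is broken only at fourth order in the rates. The information is
therefore of eighth order. Halving all rates multiplies the required number of interactions by about
$2^8$ under the best schedule, and by about $2^{10}$ under random interleaving.

\paragraph{Contributions}
\begin{enumerate}
\item A necessary and sufficient condition for global identifiability on the grid, for any number of
concepts and at every parameter value (Theorem~\ref{thm:ident}).
\item An explicit bound on the effect of the forgetting rate on any response, uniform over schedules
and transfer matrices (Proposition~\ref{prop:twin}).
\item Minimax rates, sharp up to constant factors, for optimal schedules and for random blocks of
every length up to the relaxation time, with and without idle steps (Theorem~\ref{thm:rate}).
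\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the model.
Sections~\ref{sec:ident} and \ref{sec:rate} treat structural and practical identifiability.
Section~\ref{sec:discussion} draws the consequences, and Section~\ref{sec:conclusion} concludes.

%% =====================================================================
\section{Related work}\label{sec:related}
%% =====================================================================

\subsection{Identifiability in models of learning}

The model and the grid are taken from \cite{kb}. That paper also reports a companion analysis, which
we know through its summary there. The companion gives an exact discretisation and identifiability
from discrete observations for any number of concepts. It also shows that one practice intensity
cannot determine the response gains, and that stationary logistic observations confound forgetting
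with item location. The obstruction found here is different. It persists in transients, under
adaptive schedules and with known gains, and we determine its size.

Identifiability of Bayesian knowledge tracing is discussed in \cite{beck,doroudi}. Learning models in
which each trial applies an affine map go back to Bush and Mosteller \cite{bush}, and
Lemma~\ref{lem:normal} puts the grid model in that form. The idea that a fixed presentation rate
confounds decay with intervening activity is classical in memory research \cite{waugh}.

\subsection{Pulse inputs and scaling symmetries}

The state equation is bilinear in the state and the acquisition rate. Sontag, Wang and Megretski
\cite{sontag} show that pulses of fixed amplitude and varying width determine the input--output
behaviour of a generic bilinear system, whereas a single pulse does not. In our setting the width is
fixed and the output is sampled at one phase of the pulse train. Scaling symmetries are a standard
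source of non-identifiability \cite{castro}. The symmetry at $w=1$ is an elementary instance, and our
concern is how it breaks when $0<w<1$.

\subsection{Estimation near non-identifiability}

Minimax laws near degenerate sampling times or parameters have recently been studied for other
models \cite{baranowski,yangwu}. We are not aware of such a law for knowledge dynamics. Our general
tools are classical: zero counting for exponential sums \cite{karlin}, Le Cam's two-point method
\cite{tsybakov}, Burkholder's inequality \cite{burkholder} and coupling by resampling the past
\cite{wu}.

%% =====================================================================
\section{The model on the interaction grid}\label{sec:model}
%% =====================================================================

\subsection{State and governing equation}

There are $K$ concepts, also called topics. In the deterministic model of \cite{kb}, the mastery
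$k_i\in(0,1)$ of concept $i$ obeys
\begin{equation}
\dot k_i=\sum_{j=1}^K A_{ij}\phi_j(p_j(t))\,(1-k_i)-\Lambda_i k_i,
\qquad \phi_j(p)=1-e^{-\alpha_jp},
\label{eq:ode}
\end{equation}
where $p_j$ is the practice intensity, $A_{ij}\ge0$ and $\Lambda_i>0$. For a given input the equations
decouple. We fix $i$ and drop this index from $k_i$ and $\Lambda_i$.

Every step has unit length and contains one pulse, of known width $w$ and fixed amplitude $\bar p$,
on one topic. After a shift of the time origin, a step is a rest of length $1-w$ followed by the
pulse. The strength with which topic $j$ acts on concept $i$ is the \emph{dose}
\[
a_j=wA_{ij}\phi_j(\bar p)\ge0 .
\]
We include the limit $w=0$ at fixed doses, in which the pulse multiplies $1-k$ by $e^{-a_j}$.

\subsection{Observation model}

A step on topic $i$ yields a response $R\in\{0,1\}$ with
\begin{equation}
\Pr(R=1\mid\text{past})=\sigma\bigl(\beta(k-\tfrac12)-\delta\bigr),
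\qquad \sigma(x)=(1+e^{-x})^{-1},\quad\beta>0 .
\label{eq:emission}
\end{equation}
Here $k$ is read after a known fraction $\vartheta\in[0,1]$ of the pulse. The centred pulses of
\cite{kb} correspond to $\vartheta=\frac12$.

The unknowns are $\theta=(\Lambda,a_1,\dots,a_K,\beta,\delta)$ and the initial mastery $k_0\in(0,1)$.
Responses on other topics are governed by other rows of \eqref{eq:ode} and by their own item
parameters. Given the schedule, they carry no information about $\theta$.

%% =====================================================================
\section{Structural identifiability}\label{sec:ident}
%% =====================================================================

\subsection{Setting and definition}

\begin{definition}
The pairs $(\theta,k_0)$ and $(\theta',k_0')$ are \emph{grid-equivalent} if they give the same
response probabilities on concept $i$ for every finite sequence of topics. The forgetting rate is
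\emph{identifiable} at $(\theta,k_0)$ if every grid-equivalent pair has $\Lambda'=\Lambda$.
\end{definition}

Let $B(x)=x/(e^x-1)$ be the generating function of the Bernoulli numbers. Put
\begin{gather}
s_j=\Lambda+a_j,\qquad y=(1-w)\Lambda,\qquad \rho=\Lambda/B(y),\notag\\
\Psi_y(s)=\frac1{e^s-1}-w\int_0^1B'\bigl(ts+(1-t)y\bigr)\,dt .
\label{eq:Psi}
\end{gather}
The integral is the divided difference $(B(s)-B(y))/(s-y)$.

We need a few properties of $B$. It is decreasing, and
$B''(x)=\bigl(\frac x2\coth\frac x2-1\bigr)/\bigl(2\sinh^2\frac x2\bigr)>0$. The identities
\[
B(x)=1-\frac x2+\sum_{n\ge1}\frac{2x^2}{x^2+(2\pi n)^2},\qquad
\frac{x^2}{x^2+a^2}=a\int_0^\infty e^{-at}(1-\cos xt)\,dt
\]
show that $B''$ is the cosine transform of a positive measure with finite moments. Hence
$B''\le B''(0)=\frac16$ and $|B''''|\le|B''''(0)|=\frac1{30}$. In particular
$|B'''(x)|\le|x|/30$, and $B'''(x)=-x/30+O(x^3)$ near zero. It follows from \eqref{eq:Psi} that
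$\Psi_y$ is strictly decreasing on $(0,\infty)$ and that
\begin{equation}
-\frac w{12}\le\partial_y\Psi\le0,\qquad
|\partial_s\partial_y\Psi|\le\frac{w(s+y)}{360},\qquad
\partial_s\partial_y\Psi=\frac{w(s+y)}{360}\bigl(1+O(s^2+y^2)\bigr).
\label{eq:der}
\end{equation}

\subsection{Two lemmas}

Let $k_n$ be the mastery after $n$ steps and put $z_n=(1-k_n)/\rho$. Let $x_n$ be the logit that the
response would have if step $n+1$ were on topic $i$.

\begin{lemma}[Normal form]\label{lem:normal}
We have $x_n=c-bz_n$, where $0<b\le\beta\Lambda$. For fixed $(\Lambda,s_1,\dots,s_K)$, the map
$(\beta,\delta)\mapsto(b,c)$ is a bijection of $(0,\infty)\times\mathbb R$. A step on topic $j$ acts by
\begin{equation}
x\longmapsto e^{-s_j}x+(1-e^{-s_j})\,\xi_j,\qquad \xi_j=c-b\,\Psi_y(s_j).
\label{eq:normal}
\end{equation}
Moreover,
\begin{equation}
(1-e^{-s})\Psi_y(s)=(1-w)e^{-s}+w\int_0^1e^{-s\tau}B(y)e^{y\tau}\,d\tau .
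\label{eq:laplace}
\end{equation}
\end{lemma}

\begin{proof}
For $s\neq y$,
\[
B(y)\int_0^1e^{-(s-y)\tau}d\tau=e^{-s}\,\frac{B(y)(e^s-1)-y}{s-y}
=e^{-s}-(1-e^{-s})\,\frac{B(s)-B(y)}{s-y}.
\]
This gives \eqref{eq:laplace}, and the case $s=y$ follows by continuity. Solving \eqref{eq:ode} over
the rest and then over the pulse gives
\[
1-k_{n+1}=e^{-s_j}(1-k_n)+e^{-s_j}(e^y-1)+w\Lambda\int_0^1e^{-(s_j-y)\tau}d\tau .
\]
Dividing by $\rho$ and using \eqref{eq:laplace}, we obtain
$z_{n+1}=e^{-s_j}z_n+(1-e^{-s_j})\Psi_y(s_j)$.

At the reading instant $1-k=\gamma(1-k_n)+\gamma_0$, where $\gamma=e^{-y-\vartheta(s_i-y)}$ and
$\gamma_0\in[0,\Lambda]$ depends on $\theta$ only through $(\Lambda,s_i)$. Thus
\begin{equation}
b=\beta\gamma\rho,\qquad c=\beta(\tfrac12-\gamma_0)-\delta .
\label{eq:bc}
\end{equation}
Finally, $\gamma\rho\le e^{-y}\Lambda/B(y)\le\Lambda$.
\end{proof}

The data therefore depend on the parameters only through $x_0$ and the points $(s_j,\xi_j)$. These
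points lie on the graph of $\Psi_y$, up to an unknown vertical shift and stretch. The next lemma shows
that three of them determine $y$.

\begin{lemma}[Three points determine the curve]\label{lem:cheb}
Let $0<w<1$ and $0<y<y'$. No non-trivial combination $c_0+c_1\Psi_y+c_2\Psi_{y'}$ has three distinct
positive zeros.
\end{lemma}

\begin{proof}
We use the fact that a non-zero real exponential sum with $n$ terms has at most $n-1$ real zeros,
counted with multiplicity \cite{karlin}.

Suppose that $0<s_1<s_2<s_3$ are zeros. Then $(c_1,c_2)\ne(0,0)$. Put
\[
q(\tau)=c_1B(y)e^{y\tau}+c_2B(y')e^{y'\tau},\qquad m=\int_0^1q=c_1+c_2,
\]
and let $V$ be the span of the three functions $e^{-s_l\tau}$. By \eqref{eq:laplace} and linearity,
\begin{equation}
c_0\bigl(g(0)-g(1)\bigr)+(1-w)\,m\,g(1)+w\int_0^1gq=0\qquad\text{for all }g\in V.
\label{eq:ann}
\end{equation}

\emph{Step 1 (a test function skewed to the left).} Choose a non-zero $g\in V$ with $g(0)=g(1)=0$.
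These zeros are simple and there are no others, so we may take $g>0$ on $(0,1)$ and $g<0$ outside
$[0,1]$. Since $g(+\infty)=0$, the derivative $g'$ has a zero in $(1,\infty)$. It therefore has exactly
one in $(0,1)$, and $g$ is unimodal there.

Write $g(\frac12-r)=\sum_ld_le^{s_lr}/\cosh(s_l/2)$ and $t_l=\tanh(s_l/2)$. The two zeros give
$\sum d_l=\sum d_lt_l=0$, and the sign of $g$ near $\pm\infty$ gives $d_1,d_3<0$. Fix $0<r<\frac12$ and
regard $H=\sinh(sr)/\cosh(s/2)$ as a function of $t=\tanh(s/2)$, for $s>0$. Then
\[
\frac{dH}{dt}=2r\cosh(sr)\cosh\tfrac s2-\sinh(sr)\sinh\tfrac s2,\qquad
\frac d{ds}\frac{dH}{dt}=\bigl(2r^2-\tfrac12\bigr)\sinh(sr)\cosh\tfrac s2<0 .
\]
So $H$ is strictly concave in $t$, and $g(\frac12-r)-g(\frac12+r)=2\sum d_lH(t_l)>0$. Consequently each
set $\{g>\lambda\}$ with $0<\lambda<\max g$ is an interval whose midpoint and half-length are both less
than $\frac12$.

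\emph{Step 2 (the sign of $m$).} By \eqref{eq:ann}, $\int_0^1gq=0$. Hence $q$ changes sign at a unique
point $\tau_*\in(0,1)$. Reversing the signs of $c_0,c_1,c_2$ if necessary, we have
$q=q_1e^{y\tau}-q_2e^{y'\tau}$ with $q_1,q_2>0$. On an interval $J$ with midpoint $\tau_0$ and
half-length $\tau_1$,
\[
\frac{\int_Je^{y'\tau}d\tau}{\int_Je^{y\tau}d\tau}
=\frac y{y'}\,e^{(y'-y)\tau_0}\,\frac{\sinh y'\tau_1}{\sinh y\tau_1},
\]
which increases strictly in both $\tau_0$ and $\tau_1$. If $m\ge0$, this ratio is at most $q_1/q_2$ for
$J=[0,1]$. By Step 1, $q$ then has positive integral over every set $\{g>\lambda\}$. Integrating in
$\lambda$ gives $\int_0^1gq>0$, which is false. Thus $m<0$.

\emph{Step 3 (contradiction).} Let $\tilde g\in V$ take the value $1$ at $0$, $\tau_*$ and $1$. These
are the only zeros of $\tilde g-1$, they are simple, and $\tilde g-1\to-1$ at $+\infty$. So
$\tilde g-1$ is negative on $(0,\tau_*)$ and positive on $(\tau_*,1)$, opposite in sign to $q$. Now
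\eqref{eq:ann} gives $0=m+w\int_0^1(\tilde g-1)q<0$.
\end{proof}

\subsection{The identifiability theorem}

\begin{theorem}[Identifiability on the grid]\label{thm:ident}
The forgetting rate is identifiable at $(\theta,k_0)$ if and only if $0<w<1$ and the doses
$a_1,\dots,a_K$ take at least three distinct values. In that case all of $(\theta,k_0)$ is determined.
If $w\in\{0,1\}$, every $\Lambda'\in(0,\Lambda)$ occurs in a grid-equivalent pair.
\end{theorem}

\begin{proof}
\emph{Step 1 (sufficiency).} Any sequence of topics can be followed by topic $i$. Grid-equivalent pairs
therefore have the same $x_n$ along every sequence. The $\xi_j$ are not all equal, so at least two
values of $x_n$ occur. Affine maps that agree at two points coincide, whence $s_j'=s_j$ and
$\xi_j'=\xi_j$ for all $j$.

The function $c-c'-b\Psi_y+b'\Psi_{y'}$ now has three distinct positive zeros. Lemma~\ref{lem:cheb}
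gives $y'=y$, so $\Lambda'=\Lambda$ and $a_j'=a_j$. Since $\Psi_y$ is strictly decreasing, $b'=b$ and
$c'=c$. These determine $\beta$ and $\delta$, and $x_0$ then determines $k_0$.

\emph{Step 2 (the extreme widths).} If $w\in\{0,1\}$, the function $\Psi_y$ does not depend on
$\Lambda$. Take any $\Lambda'<\Lambda$ and keep $s_j$, $b$, $c$ and $z_0$. The new doses
$s_j-\Lambda'$ are positive. Since $\rho'<\rho$, the new initial mastery $1-\rho'z_0$ lies in $(0,1)$.
All logits are unchanged.

\emph{Step 3 (at most two doses).} Take $\Lambda'<\Lambda$ and keep the $s_j$. Solve
$c'-b'\Psi_{y'}(s_j)=\xi_j$ for $b'>0$ and $c'$, keeping $b'=b$ if there is only one dose. Put
$z_0'=(c'-x_0)/b'$. These quantities are continuous in $\Lambda'$, so $k_0'\in(0,1)$ when $\Lambda'$ is
close to $\Lambda$. Again all logits are unchanged.
\end{proof}

\subsection{Consequences}

\paragraph{Two concepts} For $K=2$, the case in which \cite{kb} proves identifiability under
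continuous observation, the forgetting rates are never identifiable on the grid. This holds even when
every step contains a rest.

\paragraph{The symmetry} For $w=1$ the transformation in Step 2 is, with $0<\kappa<1$,
\begin{equation}
\begin{gathered}
\Lambda'=\kappa\Lambda,\qquad a_j'=a_j+(1-\kappa)\Lambda,\qquad 1-k'=\kappa(1-k),\\
\beta'=\beta/\kappa,\qquad \delta'=\delta+\tfrac12(\beta'-\beta).
\end{gathered}
\label{eq:gauge}
\end{equation}
It fixes the ceiling $k=1$ and moves the floor. The remark in \cite{kb} that the dynamics fix the scale
of the latent state thus does not carry over to this sampling scheme. For other widths the symmetry
very nearly survives.

\begin{proposition}[Approximate symmetry]\label{prop:twin}
Let $0<\Lambda'<\Lambda\le1$, with $K$, $w$ and the other components of $\theta$ arbitrary. There is a
$\theta'$ with forgetting rate $\Lambda'$, and for each $k_0$ there is a $k_0'\in(0,1)$, such that along
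every sequence of topics
\[
|x_n'-x_n|\le\Gamma:=\frac{\beta\,w(1-w)\,\Lambda(\Lambda-\Lambda')}{720}\,
\min\Bigl\{30,\ \max_js_j^2\Bigr\}.
\]
For any number of learners and any adaptive schedule, a test between the two models with both error
probabilities at most $\frac14$ requires a budget of at least $4/\Gamma^2$ responses on concept $i$.
\end{proposition}

\begin{proof}
Keep $s_j$ and $b$, and put $\pi_j=\Psi_{y'}(s_j)-\Psi_y(s_j)$. By \eqref{eq:der} and $y\le\min_js_j$,
\[
0\le\pi_j\le\frac{w(y-y')}{12},\qquad
\max_j\pi_j-\min_j\pi_j\le\frac{w(y-y')}{360}\max_js_j^2 .
\]
Let $\bar\pi$ be the midpoint of the range of the $\pi_j$. Set $c'=c+b\bar\pi$ and $z_0'=z_0+\bar\pi$.
This initial state is admissible, because
\[
1/\rho'-1/\rho\ge B(y)(1/\Lambda'-1/\Lambda)\ge B(1)(\Lambda-\Lambda')>\bar\pi .
\]
We have $x_0'=x_0$ and $|\xi_j'-\xi_j|=b|\bar\pi-\pi_j|\le\Gamma$. The bound on the logits follows from
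\eqref{eq:normal} by induction.

The Kullback--Leibler divergence between Bernoulli laws with logits $x$ and $x'$ is at most
$(x-x')^2/8$. By the chain rule, $N$ responses give a divergence of at most $N\Gamma^2/8$. The test
requires total variation at least $\frac12$, and hence divergence at least $\frac12$ by Pinsker's
inequality.
\end{proof}

%% =====================================================================
\section{Practical identifiability}\label{sec:rate}
%% =====================================================================

\subsection{Setting and designs}

Fix $K\ge3$ and $M\ge5$. Let $\Theta_\eps$ be the set of $\theta$ with
\[
\eps/M\le\Lambda\le s_j\le M\eps,\qquad 1/M\le\beta\le M,\qquad|\delta|\le M,
\]
for which some three of the $s_j$ differ pairwise by at least $\eps/M$. The \emph{anchored} class
$\Theta_\eps^0$ is the subset on which $a_{j_0}=0$ for a designated topic $j_0\ne i$. This topic may be
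an idle step, or a real topic known to give no transfer to concept $i$. Put
\[
\omega=w(1-w)\eps^4\ \text{ for }\Theta_\eps,\qquad \omega=1\ \text{ for }\Theta_\eps^0 .
\]

We compare two ways of spending $N$ interactions.
\begin{itemize}
\item \textbf{(O) Optimal schedule.} The experimenter chooses learners and topics adaptively.
\item \textbf{(B$_L$) Random blocks.} There are $N/T$ logs of length $T$. Each consists of blocks of $L$
steps on one topic, and the topics of the blocks are independent and uniform. We assume that
$1\le L\le1/\eps$, that $2L$ divides $T$, and that $T\ge4M\eps^{-1}\log N$. The case $L=1$ is random
interleaving.
\end{itemize}
The minimax risk is $\mathcal R=\inf\sup\E|\hat\Lambda/\Lambda-1|$. The supremum is over the class and
the learners' initial masteries. The infimum is over estimators, possibly randomised, and under (O)
also over schedules.

From now on $\eps\le\eps_0(K,M)$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only
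on $K$ and $M$. The function $\Psi_y(s)-1/s$ is analytic near $(s,y)=(0,0)$, uniformly in $w$. Together
with \eqref{eq:bc}, this gives on $\Theta_\eps$
\begin{equation}
b=\beta\Lambda(1+O(\eps)),\qquad c=\tfrac\beta2-\delta+O(\eps),\qquad
c-\xi_j\asymp1,\qquad|\xi_j-\xi_l|\asymp|s_j-s_l|/\eps .
\label{eq:scales}
\end{equation}
All logits are bounded in absolute value by $3M/2$.

\subsection{Three lemmas}

Write $\Delta f=f(\theta')-f(\theta)$ for any function $f$ of the parameters, and put
\[
d(\theta,\theta')=\max_j|\Delta s_j|/\eps+\max_j|\Delta\xi_j| .
\]
The first lemma is a converse to Proposition~\ref{prop:twin}.

\begin{lemma}[Robustness]\label{lem:robust}
In either class, $\omega\,|\Lambda'/\Lambda-1|\lesssim d(\theta,\theta')$.
\end{lemma}

\begin{proof}
In the anchored class $\Lambda=s_{j_0}$, and the claim is immediate. In $\Theta_\eps$, label three
separated rates of $\theta$ as $s_1<s_2<s_3$. We may assume $d\le1/(4M)$, so that they stay separated by
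$\eps/(2M)$ along the segment from $s$ to $s'$. Consider
\[
Q(s,y)=\log\frac{\Psi_y(s_2)-\Psi_y(s_3)}{\Psi_y(s_1)-\Psi_y(s_2)}
=\log\frac{\xi_3-\xi_2}{\xi_2-\xi_1}.
\]
The second expression and \eqref{eq:scales} give $|Q(s,y)-Q(s',y')|\lesssim d$. The first gives
$|Q(s,y')-Q(s',y')|\lesssim d$. Hence $|Q(s,y)-Q(s,y')|\lesssim d$.

For $l=1,2$ and all $y\in[0,M\eps]$, the analyticity of $\Psi_y(s)-1/s$ and \eqref{eq:der} give
\begin{align*}
\Psi_y(s_l)-\Psi_y(s_{l+1})&=\frac{s_{l+1}-s_l}{s_ls_{l+1}}\bigl(1+O(\eps^2)\bigr),\\
\partial_y\bigl[\Psi_y(s_l)-\Psi_y(s_{l+1})\bigr]
&=-\frac w{720}(s_{l+1}-s_l)(s_l+s_{l+1}+2y)\bigl(1+O(\eps^2)\bigr).
\end{align*}
Therefore
\[
-\partial_yQ=\frac w{720}\,s_2(s_3-s_1)(s_1+s_2+s_3+2y)+O(w\eps^5)\gtrsim w\eps^3 .
\]
Since $|y-y'|=(1-w)|\Lambda-\Lambda'|$, the claim follows.
\end{proof}

Random blocks do not measure all the coordinates $(s_j,\xi_j)$ equally well. Put $h=L\eps\le1$ and
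\begin{gather*}
\mu_j=1-e^{-Ls_j},\qquad\bar\mu=\frac1K\sum_j\mu_j,\qquad\tilde\mu_j=\mu_j-\bar\mu,\\
\bar x=\frac{\sum_j\mu_j\xi_j}{\sum_j\mu_j},\qquad v_j=\mu_j(\xi_j-\bar x).
\end{gather*}
The logit $\bar x$ is an average, with positive weights, of fixed points that are not all equal. It
therefore corresponds to a mastery in $(0,1)$. The appropriate coordinates are
\[
\psi(\theta)=\bigl(\bar x,\ h^{-1/2}v,\ h^{-1/2}\bar\mu,\ \tilde\mu\bigr)\in\mathbb R^{2K+2}.
\]
We have $\mu_j\asymp h$, $|v_j|\lesssim h$, $|\Delta\mu_j|\asymp L|\Delta s_j|$ and
$\xi_j=\bar x+v_j/\mu_j$. It follows that
\begin{equation}
d(\theta,\theta')\lesssim|\Delta\psi|/h .
\label{eq:dpsi}
\end{equation}

\begin{lemma}[Information in random blocks]\label{lem:blocks}
Under \textup{(B$_L$)} the following hold in either class.
\begin{enumerate}
\item[(a)] If all learners start at $\bar x$ under $\theta$ and at $\bar x'$ under $\theta'$, the
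Kullback--Leibler divergence between the laws of the data is $O(N|\Delta\psi|^2)$.
\item[(b)] If $N\ge\eps^{-2}/2$, there is an estimator $\hat\theta$ with values in the class such that,
for all $\theta$, all initial masteries and all $\kappa\ge1$,
\[
\E\min\bigl\{1,\ \kappa|\psi(\hat\theta)-\psi(\theta)|\bigr\}\lesssim\kappa N^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Least favourable pairs]\label{lem:pairs}
For $1\le L\le1/\eps$ and $0<\eta\le\eta_0(K,M)$, each class contains $\theta,\theta'$ with
$|\Lambda'/\Lambda-1|\asymp\eta$ and $|\Delta\psi|\lesssim h\omega\eta$.
\end{lemma}

These two lemmas are proved in \ref{app:blocks} and \ref{app:pairs}.

\subsection{The minimax theorem}

\begin{theorem}[Eighth-power law]\label{thm:rate}
For $\eps\le\eps_0(K,M)$, all $w,\vartheta\in[0,1]$ and all $N\ge\eps^{-2}$,
\[
\mathcal R\asymp\min\bigl\{1,\ (NI)^{-1/2}\bigr\},
\]
where $I$ is given in Table~\ref{tab:rates}.
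\end{theorem}

\begin{table}[h]
\centering
\caption{The information $I$ per interaction about the relative size of the forgetting rate.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Design & no anchor ($\Theta_\eps$) & anchored ($\Theta_\eps^0$)\\
\midrule
optimal schedule (O) & $w^2(1-w)^2\eps^8$ & $1$\\
random blocks (B$_L$) & $w^2(1-w)^2L^2\eps^{10}$ & $L^2\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
The table says that $I=\omega^2$ under (O) and $I=h^2\omega^2$ under (B$_L$).

\emph{Step 1 (upper bounds).} Any estimator with values in the class has bounded loss, which settles
the case $\omega=0$. Otherwise Lemma~\ref{lem:robust} and \eqref{eq:dpsi} give
\[
|\hat\Lambda/\Lambda-1|\lesssim\min\bigl\{1,\ |\psi(\hat\theta)-\psi(\theta)|/(h\omega)\bigr\}.
\]
Lemma~\ref{lem:blocks}(b) with $\kappa=1/(h\omega)$ proves the bound for (B$_L$). For (O), use random
blocks with $L=\lfloor1/\eps\rfloor$ in a single log, whose length is the largest multiple of $2L$ not
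exceeding $N$. For small $\eps_0$ this length is at least $N/2\ge4M\eps^{-1}\log N$, and $h\asymp1$.

\emph{Step 2 (lower bounds).} Take the pair from Lemma~\ref{lem:pairs}, with initial logits $\bar x$ and
$\bar x'$. Under (B$_L$) the divergence is $O(NI\eta^2)$ by Lemma~\ref{lem:blocks}(a).

Under (O), use the pair for $L=1$. By \eqref{eq:dpsi}, both $d(\theta,\theta')$ and $|x_0'-x_0|$ are
$O(\omega\eta)$. Along every sequence of topics, \eqref{eq:normal} gives
\[
|x_{n+1}'-x_{n+1}|\le e^{-\eps/M}|x_n'-x_n|+O(\eps\omega\eta).
\]
Thus $|x_n'-x_n|\lesssim\omega\eta$, and by the chain rule the divergence is again $O(NI\eta^2)$.

In both cases choose $\eta$ to be a small constant multiple of $\min\{1,(NI)^{-1/2}\}$. The two laws are
then within total variation $\frac12$, so every estimator has risk $\gtrsim\eta$ under one of them.
\end{proof}

\subsection{Why the exponent is eight}

Expanding \eqref{eq:Psi} gives
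\[
\Psi_y(s)=f_1(s)+f_2(y)+\frac w{720}\,sy(s+y)+\cdots .
\]
The first term does not involve $\Lambda$, and the second is absorbed by the item difficulty. There is
no term in $sy$, because the third Bernoulli number vanishes. The first mixed term is multiplied by
$b\asymp\eps$, so its effect on a logit has order $w(1-w)\eps^4$. Information is the square of this.

Short blocks lose a further factor $h^2$. They keep the logit within about $\sqrt h$ of its mean. In so
narrow a range, a change in the fixed points $\xi_j$ can be imitated by a change in the rates $s_j$.

%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{The scale of the effect} On the Junyi data, \cite{kb} reports a median fitted rate of $0.039$
per step and discriminations near $1.4$. Take $\Lambda=0.04$, $\Lambda'=0.02$ and $\beta=1.4$.
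Proposition~\ref{prop:twin} gives $\Gamma\le1.17\times10^{-5}$ for every pulse width and every transfer
matrix. Excluding the halved rate therefore takes at least $2.9\times10^{10}$ responses on that one
concept. If all $s_j\le1$, the bound is $900$ times larger. These bounds hold equally for passive and
for designed sequences of topics.

\paragraph{What can be learned about transfer} By Lemma~\ref{lem:blocks}(b) and \eqref{eq:dpsi}, the
differences $a_j-a_l=s_j-s_l$ can be estimated with error $O(\eps/(h\sqrt N))$, without an anchor. So the
topics that act on one concept can be ranked. The common level of their doses is as hard to estimate
as $\Lambda$, since $a_j=s_j-\Lambda$. A prerequisite score that compares entries from different rows of
the transfer matrix depends on these levels.

\paragraph{A design consequence} Idle steps remove the factor $w^2(1-w)^2\eps^8$, and so does one known
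zero in each row of the transfer matrix. The second remedy needs no change to the schedule and much
less prior knowledge than an expert graph. Blocks as long as the relaxation time then remove the factor
$L^2\eps^2$. The positive control of \cite{kb}, with blocked practice and rests of at least twenty steps,
has both idle steps and blocks.

\paragraph{Limitations} The initial mastery is unknown throughout. If it is known on the absolute scale,
the lower bounds do not apply. Fixing it by convention is no substitute: \eqref{eq:gauge} preserves
$\Lambda/(1-k_0)$, so at $w=1$ the convention simply selects $\Lambda$. We treat the rows of the transfer
matrix as free, as the theory in \cite{kb} does, whereas its experiments use a low-rank
parameterisation. The results concern exact solutions of \eqref{eq:ode}, rectangular pulses and
single-concept items. The constants in Theorem~\ref{thm:rate} depend on $K$ and $M$, and we do not explain
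the size of the correlation with difficulty found in \cite{kb}.

\paragraph{Future work} Real timestamps make the rests unequal. It would be useful to know how the
information depends on their distribution, and which pulse shapes change the exponent eight.

%% =====================================================================
\section{Conclusion}\label{sec:conclusion}
%% =====================================================================

On the interaction grid, a forgetting rate is identifiable exactly when the pulses have intermediate
width and the concept receives transfer at three distinct strengths. Even then, the information per
interaction is of eighth order in the rates under the best schedule, and of tenth order under random
interleaving. No choice of topic order removes this loss. One step type known to give no transfer,
presented in long blocks, restores information of order one.

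%% =====================================================================
\appendix
\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}
%% =====================================================================

Write $\|\cdot\|_p$ for the $L^p$ norm. Let $J_\ell$ be the topic of block $\ell$, let $X_\ell=x_{\ell L}$
be the logit at its start, and put $Y_\ell=X_\ell-\bar x$. We use the rescaled rates $u=s/\eps$, which lie
in $[1/M,M]^K$, and the complex neighbourhood
\[
\Omega=\{u\in\mathbb C^K:\ \operatorname{Re}u_j>1/(2M),\ |u_j|<2M\}.
\]
For $F$ holomorphic on $\Omega$, the mean value property gives
\begin{equation}
\sup_{u\in[1/M,M]^K}|F(u)|^2\lesssim\int_\Omega|F|^2 .
\label{eq:sup}
\end{equation}

\subsection{A bound for linear recursions}

Let $U_{\ell+1}=m_\ell U_\ell+f_\ell$, where the multipliers are random and complex, with
$|m_\ell|\le e^{-h/(4M)}$ and $|1-m_\ell|\lesssim h$. Then
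\begin{equation}
\sup_\ell\|U_\ell\|_4\lesssim\|U_0\|_4+
\begin{cases}
h^{-1}\sup_\ell\|f_\ell\|_4&\text{in general},\\
h^{-1/2}\sup_\ell\|f_\ell\|_4&\text{if the $f_\ell$ are martingale differences}.
\end{cases}
\label{eq:filter}
\end{equation}
The first bound is the triangle inequality. For the second, let $W_{\ell+1}=e^{-h}W_\ell+f_\ell$ with
$W_0=0$. Burkholder's inequality \cite{burkholder} implies
$\|\sum\lambda_\ell f_\ell\|_4^2\lesssim\sum\lambda_\ell^2\|f_\ell\|_4^2$ for real constants $\lambda_\ell$.
Hence $\|W_\ell\|_4\lesssim h^{-1/2}\sup\|f_\ell\|_4$. The difference $U-W$ has multipliers $m_\ell$ and
forcing $(m_\ell-e^{-h})W_\ell$, and the first bound applies to it. The same estimates hold for stationary
solutions started in the infinite past.

\subsection{The difference of two models, and part (a)}

By \eqref{eq:normal}, $Y_{\ell+1}=(1-\mu_{J_\ell})Y_\ell+v_{J_\ell}$. Since $\sum v_j=0$, the forcing is a
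martingale difference, and $\|Y_\ell\|_4\lesssim\sqrt h$. Here and in the rest of this subsection the
recursions are either started at zero or stationary. The difference $D_\ell=Y_\ell'-Y_\ell$ obeys
\begin{equation}
D_{\ell+1}=(1-\mu'_{J_\ell})D_\ell+\Delta v_{J_\ell}-\Delta\bar\mu\,Y_\ell-\Delta\tilde\mu_{J_\ell}Y_\ell .
\label{eq:D}
\end{equation}
Put $\chi_{j\ell}=\mathbf 1\{J_\ell=j\}-1/K$. The vectors $\Delta v$ and $\Delta\tilde\mu$ have zero sum, so
\[
E_\ell:=X_\ell'-X_\ell=\langle\Delta\psi,Z_\ell(u')\rangle .
\]
The components of $Z_\ell(u')$ are the constant $1$ and the solutions of the recursion with multipliers
$\exp(-hu'_{J_\ell})$ and forcings
\[
\sqrt h\,\chi_{j\ell},\qquad-\sqrt h\,Y_\ell,\qquad-\chi_{j\ell}Y_\ell .
\]
For fixed $\theta$, the vector $Z_\ell$ depends on $\theta'$ only through $u'$, and it is holomorphic on
$\Omega$. The first and third forcings are martingale differences. By \eqref{eq:filter},
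$\|Z_\ell(u')\|_4\lesssim1$ on $\Omega$.

In a block on topic $i$, the response at position $t\in\{0,\dots,L-1\}$ has logit
$(1-\lambda_t)X_\ell+\lambda_tX_{\ell+1}$, where $\lambda_t=(1-e^{-t\eps u_i})/(1-e^{-hu_i})$. The logits of
the two models differ by
\[
e_{\ell t}=(1-\lambda_t')E_\ell+\lambda_t'E_{\ell+1}
+h\Delta u_i\cdot\frac{\lambda_t'-\lambda_t}{u_i'-u_i}\cdot\frac{X_{\ell+1}-X_\ell}h .
\]
Both $\lambda_t'$ and its divided difference are bounded holomorphic functions of $u'\in\Omega$. Also
$|X_{\ell+1}-X_\ell|\lesssim h$ and $h|\Delta u_i|\lesssim|\Delta\psi|$. With
$\Delta^+=(\Delta\psi,h\Delta u_i)$ we therefore have
\begin{equation}
e_{\ell t}=\langle\Delta^+,Z_{\ell t}^+(u')\rangle,\qquad|\Delta^+|\lesssim|\Delta\psi|,\qquad
\sup_{u'\in\Omega}\|Z_{\ell t}^+(u')\|_4\lesssim1,
\label{eq:e}
\end{equation}
where $Z^+_{\ell t}$ is holomorphic. The divergence is at most $\frac18\E\sum e_{\ell t}^2$, the sum running
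over the responses on concept $i$. This proves (a).

\subsection{The estimator}

Prepend to each log an independent, infinite, simulated past of random blocks. This defines stationary
logits for every parameter. Retain only the responses in the second half of each log, and let
$\hat\theta$ maximise their stationary likelihood over the class, which is compact.

On the retained steps, the actual and stationary logits under $\theta$ differ by
$O(e^{-T\eps/(2M)})=O(N^{-2})$, whatever the initial masteries. At a cost of $O(1/N)$ in total variation,
we may therefore assume that the retained responses are generated by the stationary logits.

\subsection{A lower bound in expectation}

We claim that in stationarity
\begin{equation}
\E E_\ell^2\gtrsim|\Delta\psi|^2 .
\label{eq:pop}
\end{equation}
Drop the block index, and mark the next block by $+$. Taking expectations in the recursions gives
$\E Y=\E Y'=0$. So $\E E_\ell^2=(\Delta\bar x)^2+r^2$, where $r=\|D\|_2$. By \eqref{eq:scales} and the
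separation of three rates, $\max_j|v_j|\asymp h$. Hence
\[
\E Y^2=\frac{\E v_J^2}{1-\E(1-\mu_J)^2}\asymp h .
\]
Rewrite the recursions as
\begin{align*}
Y^+&=(1-\bar\mu)Y+\zeta,&\zeta&=v_J-\tilde\mu_JY,\\
D^+&=(1-\bar\mu')D-\Delta\bar\mu\,Y+\nu,&\nu&=\Delta v_J-\Delta\tilde\mu_JY-\tilde\mu'_JD .
\end{align*}
Both $\zeta$ and $\nu$ have mean zero given the past, and $\|\zeta\|_2\lesssim h$. The identity
$\E D^+Y^+=\E DY$ reads
\[
(1-\bar\mu)\,\Delta\bar\mu\,\E Y^2=\E\nu\zeta-\bigl(1-(1-\bar\mu)(1-\bar\mu')\bigr)\E DY .
\]
Since $1-\bar\mu\ge e^{-M}$, it gives $|\Delta\bar\mu|\lesssim\|\nu\|_2+\sqrt h\,r$. The identity
$\|D^+\|_2=r$ then gives
\[
\|\nu\|_2^2\le2\bar\mu'r^2+2|\Delta\bar\mu|\,r\,\|Y\|_2\lesssim hr^2+\sqrt h\,r\,\|\nu\|_2 .
\]
Thus $\|\nu\|_2$ and $|\Delta\bar\mu|$ are both $O(\sqrt h\,r)$. Finally, $J$ is independent of $Y$ and
$\E Y=0$, so
\[
\E(\Delta v_J)^2+\E(\Delta\tilde\mu_J)^2\,\E Y^2=\|\nu+\tilde\mu_J'D\|_2^2\lesssim hr^2 .
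\]
This bounds the remaining components of $\Delta\psi$ by $O(r)$ and proves \eqref{eq:pop}.

\subsection{A uniform lower bound in the sample}

There are $n=N/(2L)$ retained blocks. Summing over them, put
\[
G(u')=\frac1n\sum\mathbf 1\{J_\ell=i\}\,Z_\ell(u')Z_\ell(u')^\top .
\]
To bound the variance, replace the topics $J_\ell$ with $\ell\le0$ in one log by independent copies, and
mark the resulting variables by a star. For $\ell\ge1$,
\[
\|Y_\ell-Y_\ell^*\|_4\lesssim\sqrt h\,e^{-h\ell/M}.
\]
The sequence $e^{h\ell/(4M)}(Z_\ell-Z_\ell^*)$, $\ell\ge1$, satisfies a recursion of the type in
\eqref{eq:filter}, and its initial value is bounded in $L^4$. Each forcing is zero, or is $O(h)$ in $L^4$,
or is a martingale difference that is $O(\sqrt h)$ in $L^4$. Hence
$\|Z_\ell-Z_\ell^*\|_4\lesssim e^{-h\ell/(4M)}$ on $\Omega$.

The starred summand of index $\ell\ge1$ is independent of the original summand of index $0$. By
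stationarity and H\"older's inequality, covariances at lag $\ell$ are $O(e^{-h\ell/(4M)})$. Different logs
are independent. So each entry of $G(u')$ has variance $O(1/(nh))=O(1/(N\eps))$, and \eqref{eq:sup} gives
\[
\E\sup_{u'\in[1/M,M]^K}|G(u')-\E G(u')|^2\lesssim\frac1{N\eps}.
\]
Now $\Delta\psi^\top\E G(u')\Delta\psi=\E E_\ell^2/K$. By \eqref{eq:pop} and Markov's inequality, outside an
event of probability $O(1/(N\eps))$,
\begin{equation}
\sum_{J_\ell=i}E_\ell^2\gtrsim n|\Delta\psi|^2\qquad\text{for all $\theta'$ in the class}.
\label{eq:emp}
\end{equation}

We pass from block starts to all responses. Within a block, $t\mapsto e_{\ell t}$ is a linear combination
of $1$, $e^{-s_it}$ and $e^{-s_i't}$, and $e_{\ell0}=E_\ell$. Its values at $0,p,2p,3p$ satisfy the
recurrence with characteristic roots $1,e^{-ps_i},e^{-ps_i'}$. For $1\le p\le(L-1)/3$ these roots lie in
$[e^{-M},1]$, so
\[
E_\ell^2\lesssim e_{\ell,p}^2+e_{\ell,2p}^2+e_{\ell,3p}^2 .
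\]
Summing over $p$ gives $LE_\ell^2\lesssim\sum_te_{\ell t}^2$, which is trivial when $L\le3$. Thus
\eqref{eq:emp} implies $\sum e_{\ell t}^2\gtrsim N|\Delta\psi|^2$.

\subsection{Completion of part (b)}

Take $\theta'=\hat\theta$, and let $x_{\ell t}$ be the true logit of the response $R_{\ell t}$. The logits are
bounded, and $\log(1+e^x)$ is strongly convex on bounded sets. The likelihood at $\hat\theta$ is at least
that at $\theta$, so
\[
\sum e_{\ell t}^2\lesssim\sum\bigl(R_{\ell t}-\sigma(x_{\ell t})\bigr)e_{\ell t}
=\langle\Delta^+,S(\hat u)\rangle,\qquad
S(u')=\sum\bigl(R_{\ell t}-\sigma(x_{\ell t})\bigr)Z_{\ell t}^+(u').
\]
Given the schedule, the residuals are independent and centred. By \eqref{eq:e}, $\E|S(u')|^2\lesssim N$ on
$\Omega$. By \eqref{eq:sup}, $\E\sup|S|^2\lesssim N$, the supremum being over $[1/M,M]^K$.

When \eqref{eq:emp} holds, we conclude that $|\Delta\psi|\lesssim\sup|S|/N$. Therefore
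\[
\E\min\{1,\kappa|\Delta\psi|\}\lesssim\kappa N^{-1/2}+\frac1{N\eps}+\frac1N\lesssim\kappa N^{-1/2},
\]
because $\kappa\ge1$ and $N\ge\eps^{-2}/2$. \qed

%% =====================================================================
\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}
%% =====================================================================

\subsection{A sufficient condition}

Let $\Lambda=\eps$, $\beta=1$ and $\delta=0$. In $\Theta_\eps$, let $s_j/\eps$ take exactly the values $2,3,4$.
In $\Theta_\eps^0$, let $s_{j_0}=\eps$ and let the other $s_j/\eps$ take exactly the values $2,3$. We shall
perturb $(\Lambda/\eps,s/\eps,b/\eps,c)$ by $O(\eta)$, keeping $\Lambda'=s'_{j_0}$ in the anchored case. By
\eqref{eq:bc}, the result stays in the class when $\eta_0$ and $\eps_0$ are small.

Put $p=\omega\eta$ and $V_j(\theta')=\mu_j'(\xi_j'-\bar x)$, where $\bar x$ belongs to $\theta$. It suffices to
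arrange that
\begin{equation}
|\Delta s_j|\lesssim\eps p,\qquad\sum_j\Delta s_j=0,\qquad V_j(\theta')=v_j+O(h^2p).
\label{eq:suff}
\end{equation}
Indeed, then $\Delta\mu_j=L\Delta s_j+O(h^2p)$, so $\Delta\bar\mu=O(h^2p)$ and $\Delta\tilde\mu_j=O(hp)$. Also
\[
\Delta\bar x=\frac{\sum_jV_j(\theta')}{\sum_j\mu_j'}=O(hp),\qquad
v_j'=V_j(\theta')-\mu_j'\Delta\bar x=v_j+O(h^2p).
\]
Together these give $|\Delta\psi|\lesssim hp$.

To check \eqref{eq:suff} we use the expansion
\begin{equation}
V_j(\theta')=(1-e^{-Ls_j'})\bigl(g'-b'\Psi_{y'}(s_j')\bigr)=L(g's_j'-b')+h^2\mathcal E,
\qquad g'=c'-\bar x .
\label{eq:V}
\end{equation}
Here $\mathcal E$ is a function of $(s_j'/\eps,\,y'/\eps,\,b'/\eps,\,g')$ that is $O(1)$ together with its first
derivatives. This follows from Taylor's formula for the exponential, the analyticity of $\Psi_y(s)-1/s$ and
$\eps\le h$. By \eqref{eq:scales}, $g=c-\bar x\asymp1$.

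\subsection{Without an anchor}

Let $\theta^1$ be the parameter built in the proof of Proposition~\ref{prop:twin}, with
$\Lambda'=(1-\eta)\Lambda$. It has the same $s_j$ and $b$ as $\theta$. Its intercept is $c^1=c+O(\eps^2\eta)$,
and its fixed points are $\xi_j+p_j$ with $p_j=O(p)$. Shift $c^1$ by $O(p)$ so that $\sum s_jp_j=0$, and put
$g^1=c^1-\bar x\asymp1$.

Obtain $\theta'$ from $\theta^1$ by setting $s_j'=s_j(1-p_j/g^1)$ and keeping $(\Lambda',b,c^1)$. The first two
conditions of \eqref{eq:suff} hold. By \eqref{eq:V},
\[
V_j(\theta')=V_j(\theta^1)+Lg^1\Delta s_j+O(h^2p)=v_j+(\mu_j-Ls_j)p_j+O(h^2p)=v_j+O(h^2p).
\]

\subsection{With an anchor}

Now $p=\eta$. Let $\bar s$ be the mean of the $s_j$, and set
\[
s_j'=s_j+\eta(s_j-\bar s),\qquad\Lambda'=s_{j_0}',\qquad b'=\frac b{1+\eta},\qquad g'=\frac g{1+\eta}.
\]
Then $|\Lambda'/\Lambda-1|\asymp\eta$, and the first two conditions of \eqref{eq:suff} hold. Averaging
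\eqref{eq:V} at $\theta$ and using $\sum v_j=0$ gives $L(g\bar s-b)=O(h^2)$. Hence
\[
L(g's_j'-b')=Lg(s_j-\bar s)+\frac{L(g\bar s-b)}{1+\eta}=L(gs_j-b)+O(h^2\eta).
\]
The function $\mathcal E$ changes by $O(\eta)$, so the third condition holds as well. \qed

%% =====================================================================
\end{document}
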